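# A Short Proof of Finite Regret for Distributed Multiaccess of On-Off Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Tong introduced the alternating sensing and access (ASA) policy for $K\le N$ users who share $N$ alternating renewal channels without communicating. Their main theorem is that ASA has finite expected regret against a centralized fixed allocation. A shorter, self-contained proof is given here. It rests on one observation: when the occupancy tests are correct, a single fixed sequence of random choices separates the users from every starting configuration. This replaces the case analysis and the recursion of the original proof. The argument covers heterogeneous channels and unsynchronized users. The expected regret is always bounded, and it converges when the channels are aperiodic. An example shows that it can oscillate for periodic channels.

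*Index terms*—Multiaccess, distributed learning, finite regret, renewal processes.

## I. Introduction

Suppose that several agents need one resource each, and that some assignment would satisfy all of them. If the agents cannot communicate, they must find such an assignment by trial and error. One would like the total cost of this search to stay bounded however long the system runs.

In the multiaccess version, the resources are channels that turn on and off at random, and each agent is a user with a throughput target. A user cannot tell a collision from an off slot, so she may mistakenly leave a channel that she has to herself. Chen and Tong [1] designed the ASA policy for this setting and gave a finite regret theorem for it. We reprove that theorem with the policy unchanged.

### A. Summary of Results

Let $\eta_c$ be the long-run fraction of slots in which channel $c$ is on, and let $r_i$ be the target of user $i$. A controller using a fixed allocation can meet the targets in

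$$
\overline{\mathscr R}=\{\mathbf r:\ r_i\le \eta_{\pi(i)}\text{ for all } i,\text{ for some one-to-one map }\pi\}. \tag{1}
$$

We show that for $\mathbf r\in\overline{\mathscr R}$, the users of ASA settle permanently on distinct channels after a time with finite mean. Finite regret follows.

The proof is simpler than that of [1] in three places.

1. One counting argument replaces the enumeration of undesirable configurations.
2. One union bound replaces the recursion for the probability of such a configuration, and the solution of that recursion.
3. A Chernoff bound for centered cycle sums replaces the three-factor analysis of the detector through the renewal counting process.

We also cover two points that the proof in [1] passes over. The detection periods of different users need not be aligned, and the channel on which a user settles is correlated with the channel states. The second point forces our only change to the original statement. For periodic channels the expected regret is bounded, but it need not converge (Section V-A).

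### B. Related Work

The model, the policy and the theorem are due to Chen and Tong [1]. So is the principle that exponentially rare detection errors outweigh linearly growing periods. We know of no later proof of their theorem, and we assume none of their lemmas.

Decentralized bandit policies for channels with unknown means achieve logarithmic regret [2], [3]. Bounded regret relative to known feasible targets is obtained in [4], [5], for other policies and in bandit models.

The closest precedent for our counting argument is Lemma 2 of Bistritz, Baharav, Leshem and Bambos [6]. They fix a matching, count the players who agree with it, and note that every collision involves a player who does not. We adapt this idea to the two modes of ASA. Measuring progress toward a fixed solution goes back at least to Papadimitriou [7]. Duffy, Bordenave and Leith [8] prove geometric tail bounds for decentralized resampling after conflicts.

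Splitting a channel into regeneration cycles is standard; see [9] for its use in spectrum access. Our Lemma 3 is a variant of the usual derivation of the key renewal theorem from the discrete renewal theorem [10].

## II. System Model and Assumptions

### A. Channel Model

Let $X_c(t)=1$ if channel $c$ is on in slot $t\ge1$, and $X_c(t)=0$ otherwise. The channels are independent.

Each channel begins with a possibly empty initial segment, called cycle $0$, which allows for a stationary start. Cycles $1,2,\dots$ follow. They are nonempty, i.i.d., and independent of cycle $0$. Each consists of an on period with mean $\mu_c^{\rm on}$ followed by an off period with mean $\mu_c^{\rm off}$, so that $\eta_c=\mu_c^{\rm on}/(\mu_c^{\rm on}+\mu_c^{\rm off})$.

We write $\ell_j$ for the length of cycle $j$ of the channel under discussion. As in [1], $\mathbb E e^{\theta\ell_j}<\infty$ for some $\theta>0$.

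The *span* of a channel is the greatest common divisor of the possible values of $\ell_1$. Let $h$ be the least common multiple of the $N$ spans. The channels are *aperiodic* if $h=1$, as is the case for Bernoulli channels and for the geometric periods simulated in [1].

### B. User Action and Feedback

The users enter at arbitrary fixed slots, and $D$ denotes the largest difference between two entry slots. We consider only targets $r_i\ge r_{\min}$, where the system parameter $r_{\min}>0$ may be arbitrarily small.

In each slot a user either transmits on one channel or observes it. Either way she learns whether it was *available*, meaning that it was on and no other user transmitted on it. A transmission succeeds exactly when the channel is available.

Let $\mathscr C_i=\{c:\eta_c\ge r_i\}$. User $i$ *accesses* $c\in\mathscr C_i$ by transmitting on it with probability $q_{ic}=r_i/\eta_c$ in each slot and observing it otherwise. She *senses* $c$ by only observing it. In the centralized scheme, each user $i$ accesses $\pi(i)$ from her entry onward, with $\pi$ as in (1).

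## III. The Distributed Learning and Access Policy

### A. Policy States and Transitions

User $i$ begins by sensing a uniformly chosen channel of $\mathscr C_i$. At the end of each detection period she tests whether her channel is occupied, and acts as follows.

- **After sensing.** If the verdict is "occupied" and a fair coin shows tails, she reselects. Otherwise she accesses the same channel.
- **After accessing.** If the verdict is "occupied," she reselects. Otherwise she continues to access the same channel.

To *reselect* is to draw a uniform candidate from $\mathscr C_i$ and sense it in the next period.

We draw all the users' random numbers in advance, independently of each other and of the channels. Each user has one coin and one candidate for each period, whether or not she uses them. She also has a uniform variable $V_i(t)\in(0,1)$ for each slot, and when accessing $c$ she transmits if $V_i(t)\le q_{ic}$.

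### B. Time Structure

The $k$th period of each user, counted from her own entry, has $L_k=L_1+(k-1)C$ slots, where $L_1$ and $C$ are positive integers. All but at most $D$ of these slots lie in the $k$th period of every user.

The *configuration of period $k$* lists the channel and mode of each user in her own $k$th period. It has a *collision* if two users access the same channel. It is *orthogonal* if all users are accessing and there is no collision.

### C. Channel Occupancy Test

Fix $0<\epsilon<r_{\min}/2$. A user who finds channel $c$ available in $L_a$ slots of her $k$th period declares it occupied if

$$
L_a<(\eta_c-\epsilon)L_k. \tag{2}
$$

The *correct* verdict is "occupied" exactly when another user accesses $c$ in the configuration of period $k$. Let $E_k$ be the event that some user's $k$th verdict is incorrect.

**Lemma 1.** $\mathbb P(E_k)$ *decays exponentially in $k$.*

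The proof is in Appendix A.

## IV. Main Results

Let $S_i(t)$ and $\overline S_i(t)$ count the successes of user $i$ up to slot $t$ under ASA and under the centralized scheme. If her $n$th period ends at slot $t_{i,n}$, the regret over $n$ periods is

$$
\mathcal R_n=\sum_{i=1}^K\big(\overline S_i(t_{i,n})-S_i(t_{i,n})\big).
$$

Let $\widetilde{\mathcal R}_n$ be the same quantity when a lone transmission on channel $c$ is credited with $\eta_c$ in place of $X_c(t)$. With this accounting, users on distinct channels incur no expected regret while accessing, as the proof in [1] supposes. Finally, let $\mathscr R_{\rm ASA}$ be the set of targets that ASA meets, in the sense that $\mathbb ES_i(t)/t\to r_i$ for all $i$.

**Theorem 1.** *For every $\mathbf r\in\overline{\mathscr R}$ the following hold.*

*(a) $\mathbb E\widetilde{\mathcal R}_n$ converges to a finite limit.*

*(b) For each user $i$, $\mathbb E(\overline S_i(t)-S_i(t))$ has a finite limit as $t\to\infty$ along each residue class modulo $h$. In particular, $\mathbb E\mathcal R_n$ is always bounded, and for aperiodic channels there is a finite $d$ such that*

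$$
\mathbb E\mathcal R_n\to d\quad\text{as } n\to\infty .
$$

*Moreover, $\mathscr R_{\rm ASA}=\overline{\mathscr R}$.*

The full proof is in the Appendix, and its idea is as follows. Suppose that for a while all verdicts are correct, all coins show heads, and every candidate of user $i$ is $\pi(i)$. Each collision then sends a new user to her channel under $\pi$, where she stays. So at most $K$ periods have collisions, and the users soon become orthogonal.

Such a run of coins and candidates occurs after a geometric waiting time, and by Lemma 1 incorrect verdicts soon cease altogether. Hence the users settle in finite expected time (Lemma 2), which gives (a). Lemma 3 passes from mean to realized channel states and gives (b).

## V. Examples

### A. Oscillation for Periodic Channels

Take $K=1$ and $N=2$. Let each channel alternate between one on slot and one off slot, with independent uniform phases. The channels are stationary and $h=2$. Let $r_1=r_{\min}=1/2$, $\epsilon=1/5$, $L_1=1$ and $C=2$, so that period $n$ ends at slot $n^2$.

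In every period after the first, at least a third of the slots are on. Thus only the first verdict can be incorrect, and the user accesses a fixed channel from period $3$ onward.

That channel is on in the odd slots in two cases. Either her first channel is on in slot $1$, or it is off, her coin shows tails, she draws the other channel, and that channel is on in slot $1$. The total probability is $1/2+1/16$.

From period $3$ onward she therefore succeeds with probability $9/16$ in odd slots and $7/16$ in even slots. The centralized scheme succeeds with probability $1/2$ in every slot. Hence

$$
\mathbb E\mathcal R_n-\mathbb E\mathcal R_{n-1}=(-1)^n/16,\qquad n\ge3 .
$$

So aperiodicity cannot be dropped from the convergence assertion for $\mathbb E\mathcal R_n$.

### B. Time Needed to Separate Users

The proof in [1] asserts that, with correct verdicts, any configuration can become orthogonal within three periods. Heterogeneous channels can require longer, which is why the run used in Lemma 2 grows with $K$.

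Take $K=N=3$, $\eta_1>\eta_2>\eta_3$ and $r_i=\eta_i$. The only orthogonal configuration puts user $i$ on channel $i$. In period $k$, let user 1 sense channel 1, user 2 access channel 1, and user 3 access channel 2. User 2 meets no collision before period $k+1$, so she cannot access channel 2 before period $k+3$. User 3 is therefore still on channel 2 in period $k+3$.

## VI. Conclusion

The finite regret of ASA comes from two facts. Detection errors stop early, and one fixed run of random choices then separates the users from any configuration. Different entry times affect only boundedly many slots of each period, which the margin of the test absorbs. We have not tried to optimize the dependence of the regret on $K$ and $N$.

## Appendix

### A. Proof of Lemma 1

Fix a channel $c$, users $i$ and $i'$, and $q\in[0,1]$. Let $I$ be the $k$th period of user $i$, and put

$$
Z(t)=X_c(t)\mathbf 1\{V_{i'}(t)>q\},\qquad z=\eta_c(1-q).
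$$

We claim that for every $\delta>0$, except with probability exponentially small in $k$,

$$
\Big|\sum_{t\in I}(Z(t)-z)\Big|\le3\delta L_k. \tag{3}
$$

Let $Y_j$ be the sum of $Z(t)-z$ over cycle $j\ge1$. The $Y_j$ are i.i.d. with mean zero, and $|Y_j|\le\ell_j$. Hence $\mathbb Ee^{\pm\theta Y_1}=1+O(\theta^2)\le e^{\theta\delta/2}$ for a small enough $\theta>0$. By Markov's inequality, any fixed sum of at most $L_k$ consecutive $Y_j$ exceeds $\delta L_k$ in absolute value with probability at most $2e^{-\theta\delta L_k/2}$. Likewise, $\mathbb P(\ell_j>\delta L_k)=O(e^{-\theta\delta L_k})$ for $j\ge0$.

The interval $I$ ends at slot $O(k^2)$, so it meets only cycles of index $O(k^2)$. These indices give $O(k^3)$ such sums and lengths. Except with probability $O(k^3e^{-\theta\delta L_k/2})$, all of them are at most $\delta L_k$ in absolute value. The sum in (3) consists of one such sum, possibly empty, and pieces of at most two cycles. This proves the claim.

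Now take $\delta=\epsilon/4$, and let $k$ be so large that $D<\delta L_k$. Except with exponentially small probability, (3) holds simultaneously for all $i,i',c$ with $q=0$, and also with $q=q_{i'c}$ whenever $c\in\mathscr C_{i'}$. On this event, consider a user $i$ who is on channel $c$ in period $k$.

If no other user accesses $c$ in that configuration, the choice $q=0$ gives

$$
L_a\ge(\eta_c-3\delta)L_k-D>(\eta_c-\epsilon)L_k .
$$

If another user $i'$ does, the choice $q=q_{i'c}$ and the inequality $r_{i'}>2\epsilon$ give

$$
L_a\le(\eta_c-r_{i'}+3\delta)L_k+D<(\eta_c-\epsilon)L_k .
$$

In both cases the verdict of (2) is correct. ∎

### B. Lemmas for Theorem 1

**Lemma 2.** *If $\mathbf r\in\overline{\mathscr R}$, there is a random slot $T$ with $\mathbb ET<\infty$ from which onward the users access fixed, distinct channels.*

*Proof.* Fix $\pi$ as in (1). Call a period *guided* if all its coins show heads and the candidate of each user $i$ is $\pi(i)$. Periods are guided independently, each with probability at least $(2N)^{-K}$.

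Consider $m=2K+2$ consecutive guided periods in which all verdicts are correct. In these periods ASA reduces to one rule:

> A user $i$ who is in a collision next senses $\pi(i)$. Every other user next accesses her current channel.

Under this rule, a user $i$ on channel $\pi(i)$ stays on it. Since $\pi$ is one-to-one, every collision involves some user $i$ who is not yet on $\pi(i)$, and it sends her there. So at most $K$ of the $m$ periods have a collision.

Split the $m$ periods into $K+1$ consecutive pairs. Some pair has no collision. By the rule, every user accesses in the second period of that pair, so that period is orthogonal.

An orthogonal configuration repeats for as long as the verdicts are correct. Let $\tau$ be the first period from which the configuration is orthogonal and constant, with $\tau=\infty$ if there is none. For $j\ge1$, split periods $jm+1,\dots,2jm$ into $j$ blocks of length $m$. If one block is entirely guided and no $E_k$ with $k>jm$ occurs, then $\tau\le2jm$. Therefore

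$$
\mathbb P(\tau>2jm)\le\big(1-(2N)^{-Km}\big)^j+\sum_{k>jm}\mathbb P(E_k).
$$

By Lemma 1, $\tau$ has an exponential tail. Let $T$ be the slot in which the last user begins her period $\tau$. Then $T=O(\tau^2)$, so $\mathbb ET<\infty$. ∎

The next lemma is needed only for part (b). It uses the discrete renewal theorem [10]: if $\ell_1,\ell_2,\dots$ are i.i.d. positive integers with finite mean and span $g$, then

$$
u(s)=\mathbb P(\ell_1+\dots+\ell_j=s\text{ for some }j\ge0)
$$

tends to $g/\mathbb E\ell_1$ along the multiples of $g$. Since $u$ vanishes at all other integers, it converges along each residue class modulo $h$.

**Lemma 3.** *Let $a(s)\in[0,1]$ be determined by the users' random numbers and the channel states before slot $s$. Suppose that $a(s)=a(T)$ for $s\ge T$, where $\mathbb ET<\infty$. Then, for each channel $c$,*

$$
\mathbb E\sum_{s\le t}a(s)(X_c(s)-\eta_c)
$$

*has a finite limit as $t\to\infty$ along each residue class modulo $h$.*

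*Proof.* Let $\hat a(s)$ be the value of $a$ at the first slot of the cycle containing $s$, with $\hat a=0$ on cycle $0$. If $T,\ell_0,\dots,\ell_s$ are all at most $s/2$, then $\hat a(s)=a(s)$. So

$$
\mathbb E|a(s)-\hat a(s)|\le\mathbb P(T>s/2)+O(se^{-\theta s/2}).
$$

This is summable, so we may replace $a$ by $\hat a$.

Let $B_s$ be the event that a cycle of positive index begins at slot $s$, and put $p(s)=\mathbb E[a(s)\mathbf 1_{B_s}]\in[0,1]$. Let $b(j)$ be the expected sum of $X_c-\eta_c$ over the first $\min(j,\ell_1)$ slots of cycle $1$. Given $B_s$, the cycle beginning at $s$ is distributed as cycle $1$ and is independent of $a(s)$. Summing cycle by cycle gives

$$
\mathbb E\sum_{s\le t}\hat a(s)(X_c(s)-\eta_c)=\sum_{j=1}^{t}b(j)\,p(t+1-j).
$$

The sum over a whole cycle has mean zero, so $|b(j)|\le\mathbb E(\ell_1-j)^+$, which is summable. By dominated convergence, it suffices to show that $p$ converges along each residue class.

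Fix $s_0$, and let $\sigma$ be the first $s\ge s_0$ for which $B_s$ occurs. For $s\ge s_0$, the number $p(s)$ is within $\mathbb P(T>s_0)$ of

$$
\mathbb E[a(s_0)\mathbf 1_{B_s}]=\mathbb E[a(s_0)\,u(s-\sigma)].
$$

The right side converges along each class, by the renewal theorem and bounded convergence. Since $\mathbb P(T>s_0)\to0$ as $s_0\to\infty$, the sequence $p$ is Cauchy along each class. ∎

### C. Proof of Theorem 1

Let $a_{ic}(s)$ be the probability, given the users' channels and modes in slot $s$, that user $i$ alone transmits on $c$ in that slot. Put $\rho_i(s)=\sum_c a_{ic}(s)\eta_c\in[0,r_i]$. The variables $V_1(s),\dots,V_K(s)$ are independent of the channel processes and the users' states in slot $s$, taken together. Hence

$$
\mathbb ES_i(t)-r_it=\mathbb E\sum_{s\le t}(\rho_i(s)-r_i)+\sum_c\mathbb E\sum_{s\le t}a_{ic}(s)(X_c(s)-\eta_c). \tag{4}
$$

Let $\mathbf r\in\overline{\mathscr R}$, and take $T$ from Lemma 2. From slot $T$ onward each $a_{ic}$ is constant and $\rho_i=r_i$. The first term on the right of (4) converges, because $|\rho_i(s)-r_i|\le\mathbf 1\{s<T\}$ and $\mathbb ET<\infty$. The second term is absent under the accounting of $\widetilde{\mathcal R}_n$. Under that of $\mathcal R_n$, it converges along each residue class by Lemma 3.

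The same reasoning applies to the centralized scheme, with $T$ the last entry slot. Subtracting proves (a) and (b). Dividing (4) by $t$ gives $\overline{\mathscr R}\subseteq\mathscr R_{\rm ASA}$.

Conversely, let $\mathbf r\notin\overline{\mathscr R}$. A user with empty $\mathscr C_i$ never transmits and misses her target, so assume that there is no such user. In every slot, either some user is not accessing or two users access the same channel. Since every $q_{ic}\ge r_{\min}$, it follows that

$$
\sum_i\rho_i(s)\le\sum_ir_i-r_{\min}^2 .
$$

Each $a_{ic}$ is constant on all but $D$ slots of the $k$th period of user $i$. By (3), with $q=0$ and $\delta$ arbitrary, that period contributes $o(L_k)$ to the second term of (4). The unfinished period contributes $O(\sqrt t)$, so the whole term is $o(t)$. Thus

$$
\limsup_{t\to\infty}\frac1t\sum_i\mathbb ES_i(t)\le\sum_ir_i-r_{\min}^2,
$$

and $\mathbf r\notin\mathscr R_{\rm ASA}$. ∎
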